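# An $e^d$-Approximation for D-Optimal Design under Linear Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

D-optimal design selects observations in $\mathbb R^d$ whose information matrix has the largest determinant. The selection is often constrained, for instance by quotas on groups of observations. Under partition constraints, the optimal value can be estimated within a factor of $e^d$, which is also the best known ratio for a plain budget. The proof does not yield a design, and recent algorithms that find one lose a larger factor. We close this gap. We give a randomized polynomial-time $(1+\varepsilon)e^d$-approximation under any matroid represented by a rational matrix. The same algorithm attains a $0.786$ fraction of the optimal Gaussian information gain, while submodularity guarantees $1-1/e$. The algorithm reweights a determinantal distribution over feasible designs and then fixes the observations by conditional expectations. These expectations are normalizers of products of two determinantal point processes, and we approximate them in fully polynomial time.

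## 1 Introduction

*Optimal experimental design* asks which observations to collect when only a few can be afforded (Pukelsheim, 2006). Its most common criterion is the determinant of the information matrix. The same objective appears in machine learning as the *information gain* of a Gaussian process (Srinivas et al., 2010) and as *maximum a posteriori (MAP)* inference in *determinantal point processes (DPPs)* (Kulesza and Taskar, 2012). A budget is rarely the only constraint. We may be allowed one comparison per prompt, a fixed number of sensors per region, or only those queries that can be assigned to distinct qualified annotators. All of these constraints are linear matroids.

Under a budget alone, the determinant can be approximated within $e^d$ (Nikolov, 2015; Singh and Xie, 2020), and Nikolov conjectured that the base $e$ is optimal. Nikolov and Singh (2016) obtained the same factor under partition constraints, but only for *estimating* the optimal value. They show that a certain random design has a large expected determinant. This expectation can be dominated by exponentially rare outcomes, so sampling does not find a good design. Finding one was left open. Algorithms with factors $e^{O(d)}$ appeared only recently (Sun and Vondrák, 2026; Bansal and Xu, 2026; Bansal et al., 2026). To our knowledge, the smallest explicit factor is $e^{2d}$ (arXiv:2612.36209).

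We show that a design can be found with the same factor as the value can be estimated. Our approach is to make the expectation itself computable. We draw the design from a DPP supported on the feasible sets. Its expected determinant has the form $\sum_T\det(K_T)\det(P_T)$, and keeps this form when we condition on including or excluding an observation. An accurate estimate of this sum therefore leads to a design that is nearly as good as the expectation.

Our results are the following.

1. We approximate D-optimal design within $(1+\varepsilon)e^d$ under any rational linear matroid, of any rank. For MAP inference over the bases of such a matroid of rank $k$, the factor is $(1+\varepsilon)e^k$ (Corollary 3).
2. We approximate the information gain within $0.786$ under the same constraints. The best general guarantee in the literature is $1-1/e\approx0.632$ (Calinescu et al., 2011).
3. We prove an instance-dependent bound. The loss in the log-determinant is at most the sum of the squared leverage scores of the optimal design, plus $\varepsilon$ (Theorem 2).
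4. As our main tool, we give a fully polynomial randomized approximation scheme for the normalizer of a product of two DPPs (Theorem 5).

Section 2 reviews DPPs and stable polynomials, and Section 3 defines the problem. Section 4 describes the algorithms and Section 5 states their guarantees. Section 6 lists open questions. Proofs are in Appendix A and earlier work is discussed in Appendix B.

## 2 Background

We write $[N]=\{1,\dots,N\}$, and $S+i$ for $S\cup\{i\}$. The indicator vector of $S$ is $1_S$ and the entrywise product is $\circ$. For vectors, $z^\beta=\prod_i z_i^{\beta_i}$ with $0^0=1$, and $z^S=\prod_{i\in S}z_i$. The principal submatrix of a symmetric matrix $K$ on $S$ is $K_S$, and $\det(K_\emptyset)=1$. Logarithms are natural.

### 2.1 Determinantal Point Processes

Let $U\in\mathbb Q^{k\times N}$ have rank $k$, and let $U_S$ be its columns in $S$. The *projection DPP* of $U$ is the distribution $\nu(S)\propto\det(U_S)^2$ over sets of size $k$. Its *kernel* is $P=U^\top(UU^\top)^{-1}U$. For $B\sim\nu$, we have $\Pr(T\subseteq B)=\det(P_T)$. In particular, the marginals of $\nu$ are the diagonal of $P$. Conditioning on $i\in B$ or on $i\notin B$ gives a projection DPP with kernel
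$$
P^+=P-\frac{Pe_ie_i^\top P}{P_{ii}}+e_ie_i^\top
\quad\text{or}\quad
P^-=P+\frac{(I-P)e_ie_i^\top(I-P)}{1-P_{ii}}-e_ie_i^\top, \tag{1}
$$
respectively (Lyons, 2003).

### 2.2 Stable Polynomials

All polynomials in this work have non-negative coefficients and degree at most one in each variable. A polynomial is *stable* if it is identically zero, or does not vanish when all variables have positive imaginary parts. We use the following published facts.

**(S1)** The polynomials $\sum_S\det(U_S)^2z^S$ and $\sum_T\det(K_T)z^T$, for $K\succeq0$, are stable. Stability is preserved by products in disjoint variables, differentiation, setting a variable to zero, positive scaling of variables, the shift $z_i\to1+z_i$, and replacing every monomial by its complement (Borcea, Brändén, and Liggett, 2009).

**(S2)** Each homogeneous part of a stable polynomial is stable (Borcea, Brändén, and Liggett, 2009).

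**(S3)** If $F$ is stable and $F'$ is obtained by exchanging two variables, then $(1-\delta)F+\delta F'$ is stable for $\delta\in[0,1]$ (Borcea, Brändén, and Liggett, 2009).

**(S4)** The polynomial $a_{00}+a_{10}x+a_{01}y+a_{11}xy$ is stable if and only if $a_{00}a_{11}\le a_{10}a_{01}$ (Brändén, 2007).

**(S5)** Let $F_{00}+F_{10}x+F_{01}y+F_{11}xy$ be stable, where the $F_{ij}$ are polynomials in other variables. If $a_{ij}\ge0$ and $a_{00}a_{11}\le a_{10}a_{01}$, then $\sum_{ij}a_{ij}F_{ij}$ is stable. This is the symbol theorem of Borcea and Brändén (2009) combined with (S4). We call it *summing out* $(x,y)$ with weights $(a_{00},a_{10},a_{01},a_{11})$.

**(S6)** A homogeneous stable quadratic, viewed as a quadratic form, has at most one positive eigenvalue (Choe et al., 2004).

**(S7)** Let $\operatorname{cap}_\beta(g)=\inf_{z>0}g(z)/z^\beta$. For stable $g=\sum_Tg_Tz^T$ and $h=\sum_Th_Tz^T$, and any $\beta\in[0,1]^N$,
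$$
\sum_Tg_Th_T\ge\beta^\beta(1-\beta)^{1-\beta}\operatorname{cap}_\beta(g)\operatorname{cap}_\beta(h)
$$
(Anari and Oveis Gharan, 2017).

## 3 Setting

We have $N\ge2$ candidate observations. Each can be selected at most once.

**Constraints.** The input contains a matrix $U\in\mathbb Q^{k\times N}$ of rank $k\ge1$. The feasible designs are its bases,
$$
\mathcal B=\{S\subseteq[N]:|S|=k,\ \det(U_S)\ne0\}.
$$
We assume that no column is zero, since such candidates can be deleted. A budget corresponds to a Vandermonde matrix, and group quotas to a block-diagonal matrix with Vandermonde blocks. Nested quotas, assignments to distinct annotators, and spanning trees are also representable over $\mathbb Q$.

**Objective.** The input also contains a positive semi-definite $K\in\mathbb Q^{N\times N}$. We maximize
$$
f(S)=\log\det(I+K_S)
$$
over $S\in\mathcal B$. This is twice the information gain of a Gaussian process with covariance $K$ and unit noise.

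Two other problems are limits of this one. In *D-optimal design*, we are given $v_1,\dots,v_N\in\mathbb Q^d$ and a rational $H\succeq0$, possibly zero, and maximize $\det(H+\sum_{i\in S}v_iv_i^\top)$. In *MAP inference*, we maximize $\det(K_S)$. The information gain and the D-optimal objective are monotone, so optimizing them over bases is the same as optimizing them over independent sets.

## 4 Algorithms

Let $\nu$ be a projection DPP with kernel $P$. Since $\det(I+K_B)=\sum_{T\subseteq B}\det(K_T)$,
$$
\mathbb E_{B\sim\nu}\big[e^{f(B)}\big]=Z(K,P),\qquad Z(K,P):=\sum_{T\subseteq[N]}\det(K_T)\det(P_T). \tag{2}
$$
Rescaling the columns of $U$ changes $\nu$ but not its support $\mathcal B$. We first look for a scaling that makes (2) large. To this end, we use a concave surrogate that depends only on the marginals $q\in[0,1]^N$:
$$
\Phi(q)=\inf_{z>0}\psi(q,z),\qquad
\psi(q,z)=\log\det\big(I+\operatorname{diag}(q\circ z)K\big)+\sum_{i=1}^Nq_i(z_i-1-\log z_i).
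$$
Let $L=1+\lceil\log(1+\max_iK_{ii})\rceil$.

**Lemma 1.** *Let $P$ be the kernel of a projection DPP with marginals $q>0$. Then $\psi(q,\cdot)$ has a unique minimizer $z$, which lies in $[e^{-L},1]^N$. Moreover:*

*(a) $\Phi(q')\le\Phi(q)+\langle-\log z,\,q'-q\rangle$ for all $q'\in[0,1]^N$.*

*(b) $\log Z(K,P)\ge\Phi(q)$.*

*Proof.* See Appendix A.1. ∎

### 4.1 Design by Reweighting and Conditioning

Algorithm 1, which we call `Design`, maximizes $\Phi$ by exponential weights over $\mathcal B$. It uses the supergradient from Lemma 1(a). Each iterate is rounded by conditional expectations, and the best result is returned. Let $R\ge1$ be an upper bound on $\max_{S\in\mathcal B}\log(1/\nu(S))$ for the DPP of the input $U$. These probabilities are ratios of rational determinants, so $R$ can be taken polynomial in the input length.

---

**Algorithm 1** `Design`

1. **Input:** $K$, $U$, accuracy $\varepsilon$
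2. $\eta\gets\varepsilon/(kL)^2$, $\ n\gets\lceil8R/(\eta\varepsilon)\rceil$
3. **For** $t=1,\dots,n$:
   - (a) Let $P_t$ be the kernel of $U$, $q_t$ be its diagonal, and $z_t=\arg\min_z\psi(q_t,z)$.
   - (b) Compute $\gamma_t\in[0,L]^N$ such that $\|\gamma_t+\log z_t\|_\infty\le\varepsilon/(8k)$ and all $e^{\eta\gamma_{t,i}/2}$ are rational.
   - (c) Multiply column $i$ of $U$ by $e^{\eta\gamma_{t,i}/2}$ for all $i$.
   - (d) Set $P\gets P_t$. For $i=1,\dots,N$, if $0<P_{ii}<1$, estimate $\log Z(K,P^+)$ and $\log Z(K,P^-)$ within $\varepsilon/(4N)$ by `Count`. Replace $P$ with the kernel in (1) whose estimate is larger.
   - (e) $S_t\gets\{i:P_{ii}=1\}$
4. **Output:** The set $\hat S\in\{S_1,\dots,S_n\}$ with the largest $f$

---

Step (d) conditions only on events of positive probability. Hence $\hat S$ is feasible even if an estimate fails.

### 4.2 Estimating the Expected Determinant

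The sum $Z(K,P)$ evaluates both determinants on the same set. We allow two sets $A$ and $B$ of equal size and penalize their disagreement. Encode $(A,B)$ as a subset of $2N$ symbols,
$$
\omega=\{x_i:i\in A\}\cup\{y_i:i\notin B\},
$$
so that $|A|=|B|$ means $|\omega|=N$. Let $\Delta(\omega)=1_A-1_B$, or equivalently $\Delta_i(\omega)=|\omega\cap\{x_i,y_i\}|-1$. For a penalty $\xi\in(0,1]$ and prices $\theta\in\mathbb R^N$, define
$$
\pi_\theta(\omega)=\det(K_A)\det(P_B)\,e^{\langle\theta,\Delta(\omega)\rangle}\,\xi^{\|\Delta(\omega)\|_1},
\qquad G(\theta)=\log\sum_{|\omega|=N}\pi_\theta(\omega). \tag{3}
$$
The terms with $A=B$ sum to $Z(K,P)$ for any $\theta$. We show that the other terms are negligible at the best prices, even when $\xi$ is only polynomially small.

We sample from $\pi_\theta$ by the *down-up walk*. It removes a uniformly random element of the current set, and then adds an element with probability proportional to the weight of the resulting set.

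---

**Algorithm 2** `Count`

1. **Input:** $K\succeq0$, $P\succeq0$, accuracy $\varepsilon$
2. Add an exponentially small multiple of $I$ to $K$ and $P$, and set $\xi\gets\varepsilon/(4N)$.
3. Minimize $G$ by stochastic gradient descent, with gradients $\Delta(\omega)$ for $\omega\sim\pi_\theta$. Let $\bar\theta$ be the average iterate.
4. **Output:** An estimate of $G(\bar\theta)$, computed from samples of $\pi_{\bar\theta}$ and its conditionals

---

Appendix A.6 specifies the parameters.

## 5 Analysis

We make no assumptions on the scale or conditioning of the input. Our bounds use two functions,
$$
\ell(\tau)=\tau+(1-\tau)\log(1-\tau),\qquad
\chi(s)=\min_{z>0}\{\log(1+zs)+z-1-\log z\}.
$$
Since $\log(1-\tau)\le-\tau$, we have $\ell(\tau)\le\tau^2$ on $[0,1)$. We also define
$$
\alpha_*=\inf_{s>0}\frac{\chi(s)}{\log(1+s)}.
$$
Appendix A.3 shows that $0.786<\alpha_*<0.787$.

### 5.1 Main Result

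**Theorem 2.** *Let $\varepsilon,\delta\in(0,1)$.* `Design` *runs in time polynomial in the input length, $1/\varepsilon$, and $\log(1/\delta)$. With probability at least $1-\delta$, its output satisfies*
$$
f(\hat S)\ge\max\Big\{f(O)-\sum_{i\in O}\ell(\tau_i),\ \ \sum_{j=1}^k\chi(\lambda_j)\Big\}-\varepsilon
$$
*for every $O\in\mathcal B$. Here $\lambda_j$ are the eigenvalues of $K_O$, and the leverage scores $\tau_i$ are the diagonal entries of $K_O(I+K_O)^{-1}$.*

**Corollary 3.** *With the same form of running time and the same success probability, we can find a design in $\mathcal B$ whose value is at least*

*(a) $e^{-d}/(1+\varepsilon)$ times the optimum, in D-optimal design;*

*(b) $e^{-k}/(1+\varepsilon)$ times the optimum, in MAP inference;*

*(c) $\alpha_*-\varepsilon$ times the optimum, in information gain maximization.*

Theorem 2 has two parts. The first says that some iterate has a large expected determinant.

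**Theorem 4.** *For every $O\in\mathcal B$,*
$$
\max_{t\in[n]}\log Z(K,P_t)+\frac\varepsilon2\ \ge\ \Phi(1_O)\ \ge\ \max\Big\{f(O)-\sum_{i\in O}\ell(\tau_i),\ \sum_{j=1}^k\chi(\lambda_j)\Big\}.
$$
*The kernels $P_1,\dots,P_n$ are computable in time polynomial in the input length and $1/\varepsilon$.*

The second says that this expectation can be estimated.

**Theorem 5.** *For any rational $K\succeq0$ and $P\succeq0$, the median of $O(\log(2/\delta))$ runs of* `Count` *is within $\varepsilon$ of $\log Z(K,P)$ with probability at least $1-\delta$. Each run takes time polynomial in the input length and $1/\varepsilon$.*

*Proof of Theorem 2.* `Design` requests at most $2nN$ estimates. We give each of them failure probability $\delta/(2nN)$, and assume that all succeed. By (2),
$$
Z(K,P)=P_{ii}Z(K,P^+)+(1-P_{ii})Z(K,P^-).
$$
So one of the two choices does not decrease $Z$, and the choice that we make decreases $\log Z$ by at most $\varepsilon/(2N)$. After $N$ choices, the DPP is a point mass at $S_t$ and $Z(K,P)=e^{f(S_t)}$. Hence $f(S_t)\ge\log Z(K,P_t)-\varepsilon/2$, and Theorem 4 gives the bound.

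The conditional kernels are Schur complements of $P_t$ minus a diagonal $0/1$ matrix, padded with a diagonal $0/1$ block. Their bit length is therefore polynomial, and so is the running time. ∎

Theorem 5 rests on a mixing bound. The pointwise product of two stable weight functions need not be stable. We show that it is still easy to sample from when one of the factors varies slowly.

**Theorem 6.** *Let $1\le r<m$. Let $\mu$ and $\rho$ be positive weights on the $r$-subsets of $[m]$ such that $\sum_S\mu(S)z^S$ and $\sum_S\rho(S)z^S$ are stable. Suppose that $\rho(S)\le\Lambda\rho(S')$ whenever $|S\setminus S'|=1$. Then the down-up walk for $\pi=\mu\rho$ has spectral gap at least $1/(2rm^2\Lambda^2)$.*

### 5.2 Discussion

Corollary 3(a) matches the estimation factor of Nikolov and Singh (2016) up to $1+\varepsilon$, and halves the exponent of $e^{2d}$. A budget is a linear matroid. Therefore, replacing $e$ with a smaller constant in Corollary 3(b) would refute the hardness conjecture of Nikolov (2015), unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We do not prove hardness here.

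The loss is close to $e^d$ only if the optimal design relies on observations with leverage close to one. If all of its leverage scores are at most $\tau$, then $\sum_i\ell(\tau_i)\le\tau\operatorname{rank}(K_O)$. The algorithm does not need to know $\tau$.

Our result has two limitations. First, the polynomial in the running time has a high degree, so we do not claim that the algorithm is practical. Second, we need a rational representation of the matroid, while the $e^{2d}$-approximation applies to all matroids.

## 6 Conclusions

We show that D-optimal design under a rational linear matroid can be approximated as well as is known under a plain budget. The algorithm also improves on the submodular guarantee for the information gain. Both results follow because the expected determinant of a determinantal design can be bounded below by a concave function and estimated in polynomial time.

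Two questions remain. The first is whether $e^d$ is attainable for arbitrary matroids. Our proof of Lemma 1(b) needs a stable polynomial supported on the bases, and some matroids have none (Brändén, 2007). The second is whether $e^d$ is attainable deterministically.

## A Proofs and Supporting Lemmas

### A.1 Proof of Lemma 1

Let $g(w)=\det(I+\operatorname{diag}(w)K)=\sum_T\det(K_T)w^T$. We can also write
$$
g(w)=\det\big(I+K^{1/2}\operatorname{diag}(w)K^{1/2}\big).
$$
Hence $\log g$ is non-negative and concave on $w\ge0$, and $0\le\partial_i\log g\le K_{ii}$. Since $g$ has non-negative coefficients, $\log g$ is also convex in $\log w$.

It follows that $\psi(q,z)$ is strictly convex and coercive in $\log z$, and has a unique minimizer $z$. Let $\sigma_i=(\partial_i\log g)(q\circ z)$. The optimality condition $q_i(\sigma_i+1-1/z_i)=0$ gives
$$
z_i=\frac1{1+\sigma_i}\in[e^{-L},1],\qquad z_i\sigma_i=1-z_i. \tag{4}
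$$

**Part (a).** The function $\psi(\cdot,z)$ is concave, bounds $\Phi$ from above, and equals $\Phi$ at $q$. By (4), its $i$-th partial derivative at $q$ is $z_i\sigma_i+z_i-1-\log z_i=-\log z_i$. This proves the claim.

**Part (b).** Let
$$
h(w)=\mathbb E_{B\sim\nu}\prod_{i\in B}(1+w_i)=\sum_T\det(P_T)w^T.
$$
Both $g$ and $h$ are stable by (S1). We apply (S7) with $\beta_i=q_i(1-z_i)$, and read $0\log0$ as $0$.

By (4), the gradient of $\log g$ with respect to $\log w$ at $w=q\circ z$ is $\beta$. By convexity, this point attains the infimum in the capacity, and
$$
\log\operatorname{cap}_\beta(g)=\log g(q\circ z)-\sum_i\beta_i\log(q_iz_i).
$$
By Jensen's inequality, $\log h(w)\ge\sum_iq_i\log(1+w_i)$. By the concavity of the logarithm,
$$
\log(1+w_i)\ge-z_i\log z_i+(1-z_i)\log\frac{w_i}{1-z_i}.
$$
Therefore,
$$
\log\operatorname{cap}_\beta(h)\ge-\sum_i\big[q_iz_i\log z_i+\beta_i\log(1-z_i)\big].
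$$
We substitute both capacities into (S7). Using $\beta_i\log\beta_i=\beta_i\log q_i+\beta_i\log(1-z_i)$ and $\beta_i+q_iz_i=q_i$, we get
$$
\log Z(K,P)\ge\log g(q\circ z)+\sum_i\big[(1-\beta_i)\log(1-\beta_i)-q_i\log z_i\big].
$$
Finally, $(1-\beta_i)\log(1-\beta_i)\ge-\beta_i=q_i(z_i-1)$. So the right-hand side is at least $\psi(q,z)=\Phi(q)$. ∎

### A.2 Proof of Theorem 4

**First inequality.** Let $\nu_t$ be the DPP in round $t$. Step (c) gives $\nu_{t+1}(S)\propto\nu_t(S)e^{\eta\langle\gamma_t,1_S\rangle}$. This is the exponential weights algorithm on $\mathcal B$ with payoffs in $[0,kL]$, and its expected payoff is $\langle\gamma_t,q_t\rangle$. We follow its standard analysis (Cesa-Bianchi and Lugosi, 2006). By Hoeffding's lemma,
$$
\log\nu_{t+1}(O)-\log\nu_t(O)\ge\eta\langle\gamma_t,1_O-q_t\rangle-\eta^2(kL)^2/8.
$$
We sum over $t$, use $\log\nu_{n+1}(O)-\log\nu_1(O)\le R$, and get
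$$
\frac1n\sum_{t=1}^n\langle\gamma_t,1_O-q_t\rangle\le\frac R{\eta n}+\frac{\eta(kL)^2}8\le\frac\varepsilon4.
$$
No column of $U$ is zero, so $q_t>0$. Since $\|1_O-q_t\|_1\le2k$, Lemma 1(a) and step (b) give
$$
\Phi(1_O)-\Phi(q_t)\le\langle\gamma_t,1_O-q_t\rangle+\varepsilon/4.
$$
Hence $\Phi(q_t)\ge\Phi(1_O)-\varepsilon/2$ for some $t$, and we apply Lemma 1(b).

**Second inequality.** Fix $z>0$ and let $D=\operatorname{diag}(z_i:i\in O)$. Then
$$
\psi(1_O,z)=\log\det(I+DK_O)+\sum_{i\in O}(z_i-1-\log z_i).
$$
The first term is convex in $\log z$, with value $f(O)$ and gradient $(\tau_i)_{i\in O}$ at $z=1$. Thus
$$
\psi(1_O,z)\ge f(O)+\sum_{i\in O}\big[z_i-1-(1-\tau_i)\log z_i\big]\ge f(O)-\sum_{i\in O}\ell(\tau_i),
$$
because the $i$-th term is minimized at $z_i=1-\tau_i$.

For the other bound, we use an inequality of Fiedler (1971). If symmetric matrices $X$ and $Y$ have eigenvalues $a_j$ and $b_j$, then $\det(X+Y)\ge\min_\sigma\prod_j(a_{\sigma(j)}+b_j)$, where $\sigma$ ranges over permutations. We take $X=D^{-1}$ and $Y=K_O$, and multiply by $\det(D)$. This gives $\det(I+DK_O)\ge\prod_j(1+z_{\sigma(j)}\lambda_j)$ for some bijection $\sigma:[k]\to O$. Hence $\psi(1_O,z)\ge\sum_j\chi(\lambda_j)$.

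**Running time.** The number of rounds is polynomial, and the multipliers in step (c) can be chosen with polynomially many bits, independently of $t$. So $P_t$ has polynomial bit length and $\min_iq_{t,i}\ge2^{-\mathrm{poly}}$. As a function of $\log z\in[-L,0]^N$, $\psi(q_t,z)$ is strongly convex with modulus $e^{-L}\min_iq_{t,i}$. The ellipsoid method minimizes it within $2^{-\mathrm{poly}}$ in polynomial time, which determines $\log z_t$ to the accuracy in step (b). ∎

### A.3 Proof of Corollary 3

**Part (a).** Let $M_S=H+\sum_{i\in S}v_iv_i^\top$. If the optimum is zero, there is nothing to prove. Otherwise, there is a polynomially bounded $b$ such that the optimum is at least $2^{-b}$, and
$$
0\le\det(\zeta I+M_S)-\det(M_S)\le\zeta2^b
$$
for all $S$ and $\zeta\in(0,1]$. We run `Design` with $K_{ij}=v_i^\top(\zeta I+H)^{-1}v_j$ and accuracy $\varepsilon/4$. Then $\det(\zeta I+M_S)=\det(\zeta I+H)e^{f(S)}$. Moreover,
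$$
\sum_{i\in O}\ell(\tau_i)\le\sum_{i\in O}\tau_i\le\operatorname{rank}(K_O)\le d.
$$
For an optimal $O$, Theorem 2 gives
$$
\det(M_{\hat S})\ge e^{-d-\varepsilon/4}\det(M_O)-\zeta2^b.
$$
For $\zeta=\varepsilon2^{-2b-2d-2}$, this is at least $(1-\varepsilon/2)e^{-d}\det(M_O)$, and $1-\varepsilon/2\ge1/(1+\varepsilon)$.

**Part (b).** We run `Design` on $K/\zeta$. Since $\zeta^k\det(I+K_S/\zeta)=\det(\zeta I+K_S)$ and $\operatorname{rank}(K_O)\le k$, the same argument applies with $k$ in place of $d$.

**Part (c).** Suppose first that $\max_iK_{ii}\le1/(5k)$. The matroid greedy algorithm finds a basis $S$ that maximizes $\operatorname{tr}(K_S)$, and this trace is at most $1/5$. Then
$$
f(S)\ge\log(1+\operatorname{tr}K_S)\ge0.9\operatorname{tr}K_S\ge0.9\operatorname{tr}K_O\ge0.9f(O).
$$
Otherwise, the optimum is at least $\log(1+1/(5k))\ge1/(6k)$, because every candidate lies in a basis. We apply Theorem 2 with accuracy $\varepsilon/(6k)$, and use $\sum_j\chi(\lambda_j)\ge\alpha_*\sum_j\log(1+\lambda_j)=\alpha_*f(O)$.

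**The constant.** Write $s=y^2-y$ for $y\ge1$. The minimum in $\chi(s)$ is attained at $z=1/y$, so $\chi(s)=2\log y+1/y-1$. Let $a=0.786$ and $u(y)=\chi(s)-a\log(1+s)$. Then $u(1)=0$ and
$$
u'(y)=\frac{(2y-1)\big((1-a)y^2-y+1\big)}{y^2(y^2-y+1)}.
$$
So $u$ increases, decreases, and then increases again. Its only local minimum in $(1,\infty)$ is at $y_+=(1+\sqrt{4a-3})/(2-2a)=3.2230\ldots$, where $1+s=ay_+^2$ and
$$
u(y_+)=2(1-a)\log y_++1/y_+-1-a\log a>4\cdot10^{-4}.
$$
Hence $u>0$ on $(1,\infty)$. The ratio $\chi(s)/\log(1+s)$ tends to one as $s\to0$ and $s\to\infty$, so $\alpha_*>0.786$. At $y=3.25$, the ratio is $0.7862\ldots<0.787$. ∎

### A.4 A Transport Inequality

The next lemma compares two conditional means. We do not claim the idea of its proof as new, and discuss its origins in Appendix B.3.

Let $F=\sum_\omega F_\omega z^\omega$ be stable and homogeneous of degree $m$ in the variables $x_1,y_1,\dots,x_m,y_m$. We identify a monomial with its set of variables $\omega$, and call $\{x_i,y_i\}$ *pair $i$*. The *weight* of a family of sets is the sum of their coefficients. A *transversal* has one variable from each pair.

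Let $Z_x$ and $Z_y$ be the weights of the transversals that contain $x_1$ and $y_1$, respectively. For a function $\varphi$ on $m$-sets, let $\varphi_x$ and $\varphi_y$ be its weighted means over these two families. Let $W$ be the weight of the sets that contain both $x_1$ and $y_1$, miss one other pair, and have one variable from each remaining pair.

**Lemma 7.** *If $Z_x,Z_y>0$, then*
$$
(\varphi_x-\varphi_y)^2\le\frac{Z_x+Z_y+2W}{Z_xZ_y}\ \sum_C\min_{c\in\mathbb R}\sum_{u\notin C}F_{C+u}\big(\varphi(C+u)-c\big)^2,
$$
*where $C$ ranges over the sets that consist of one variable from each of the pairs $2,\dots,m$.*

*Proof.* Both sides are continuous in $F$. Repeated use of (S3) makes all coefficients of degree $m$ positive, with an arbitrarily small change. So we may assume that they are positive.

**Construction.** A *node at level* $j\in[m]$ is a set $C$ that consists of one variable from each of the pairs $2,\dots,j$. Its *terminals* are the $j+1$ variables in pairs $1,\dots,j$ that are not in $C$. For a terminal $u$, the *class* $(C,u)$ consists of the sets that equal $C+u$ on the first $j$ pairs and have one variable from each later pair. Let $w_u(C)$ be its weight.

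We assign numbers $h_u(C)$ to the terminals so that every node is balanced,
$$
\sum_uh_u(C)w_u(C)=0. \tag{5}
$$
At the root $C=\emptyset$, we set $h_{x_1}=1/Z_x$ and $h_{y_1}=-1/Z_y$.

Now take a node $C$ at level $j<m$, and write $x,y$ for pair $j+1$. Its children are $C+x$ and $C+y$. Each class $(C,u)$ is the disjoint union of $(C+x,u)$ and $(C+y,u)$, and both children inherit $h_u(C)$. Each child also has one new terminal. The new classes $(C+x,y)$ and $(C+y,x)$ are the same family, whose weight we denote by $w(C)>0$. By (5),
$$
J(C):=\sum_uh_u(C)w_u(C+x)=-\sum_uh_u(C)w_u(C+y),
$$
where $u$ ranges over the terminals of $C$. We set
$$
h_y(C+x)=-\frac{J(C)}{w(C)},\qquad h_x(C+y)=\frac{J(C)}{w(C)}.
$$
Both children then satisfy (5).

**Two conserved quantities.** The two new terminals have the same class and opposite values of $h$. Therefore,
$$
\sum_{C\text{ at level }j}\ \sum_uh_u(C)\sum_{\omega\in(C,u)}F_\omega\varphi(\omega)=\varphi_x-\varphi_y \tag{6}
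$$
holds at every level $j$, because it holds at the root.

Next fix a pair $e>j$. For distinct terminals $u,v$ of $C$, let $w^e_{uv}(C)$ be the weight of the sets that equal $C+u+v$ on the first $j$ pairs, miss pair $e$, and have one variable from every other later pair. Define
$$
Q^e(C)=\sum_{\{u,v\}}h_u(C)h_v(C)w^e_{uv}(C).
$$
If $e>j+1$, then $Q^e(C)=Q^e(C+x)+Q^e(C+y)$. Indeed, for two old terminals, $w^e_{uv}(C)=w^e_{uv}(C+x)+w^e_{uv}(C+y)$. The terms with a new terminal cancel, because $w^e_{uy}(C+x)=w^e_{ux}(C+y)$ and $h_y(C+x)=-h_x(C+y)$. It follows that
$$
\sum_{C\text{ at level }e-1}Q^e(C)=Q^e(\emptyset)=-\frac{w^e_{x_1y_1}(\emptyset)}{Z_xZ_y}. \tag{7}
$$

**Use of stability.** Let $C$ be at level $e-1$, and write $x,y$ for pair $e$. We differentiate $F$ in the variables of $C$, and sum out every pair after $e$ with weights $(0,1,1,0)$. The result is the quadratic
$$
\sum_{\{u,v\}}w^e_{uv}(C)z_uz_v+x\sum_uw_u(C+x)z_u+y\sum_uw_u(C+y)z_u+w(C)xy,
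$$
where $z_u$ is the variable of terminal $u$. By (S1), (S5), and (S6), it has at most one positive eigenvalue. This remains true after the real linear substitution $z_u=s\,h_u(C)$. Dropping the argument $C$, the substituted form is
$$
Q^es^2+Js(x-y)+wxy=w\Big(x-\frac{Js}w\Big)\Big(y+\frac{Js}w\Big)+\Big(Q^e+\frac{J^2}w\Big)s^2.
$$
The linear forms $x-Js/w$, $y+Js/w$, and $s$ are independent. The first product already contributes one positive eigenvalue. Hence
$$
J(C)^2/w(C)\le-Q^e(C). \tag{8}
$$

**Conclusion.** Let $E_j=\sum_{C\text{ at level }j}\sum_uh_u(C)^2w_u(C)$. Then $E_1=1/Z_x+1/Z_y$. Splitting a node $C$ adds $2J(C)^2/w(C)$. By (7), (8), and $W=\sum_{e\ge2}w^e_{x_1y_1}(\emptyset)$,
$$
E_m\le\frac{Z_x+Z_y+2W}{Z_xZ_y}.
$$
At level $m$, the class $(C,u)$ is the single set $C+u$. By (5) and (6), for any constants $c_C$,
$$
\varphi_x-\varphi_y=\sum_C\sum_{u\notin C}h_u(C)F_{C+u}\big(\varphi(C+u)-c_C\big).
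$$
The claim follows from the Cauchy–Schwarz inequality. ∎

### A.5 Proof of Theorem 6

Let $Z=\sum_S\pi(S)$. For a function $\varphi$ on $r$-sets, define
$$
\mathcal V=\min_c\sum_S\pi(S)(\varphi(S)-c)^2,\qquad
\mathcal D=\sum_{|X|=r-1}\min_c\sum_{e\notin X}\pi(X+e)(\varphi(X+e)-c)^2.
$$
The variance of $\varphi$ is $\mathcal V/Z$, and the Dirichlet form of the down-up walk is $\mathcal D/(rZ)$. So it suffices to show that $\mathcal V\le2m^2\Lambda^2\mathcal D$. Note that $\Lambda\ge1$.

We use induction on $m$. If $r\in\{0,m\}$, then $\mathcal V=0$. Otherwise, we split the sets according to whether they contain element $1$. Let $Z_x,\varphi_x,\mathcal V_x,\mathcal D_x$ be the weight, the mean, and the two quantities above for the sets that do. Let $Z_y,\varphi_y,\mathcal V_y,\mathcal D_y$ be the same for the sets that do not. By the law of total variance,
$$
\mathcal V=\mathcal V_x+\mathcal V_y+\frac{Z_xZ_y}Z(\varphi_x-\varphi_y)^2. \tag{9}
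$$
Both parts are instances on $m-1$ elements that satisfy our assumptions, by (S1). The quantity $\mathcal D_x$ equals the sum of the terms of $\mathcal D$ with $1\in X$, and $\mathcal D_y$ is at most the sum of the other terms. Hence $\mathcal V_x+\mathcal V_y\le2(m-1)^2\Lambda^2\mathcal D$.

To bound the last term in (9), we apply Lemma 7 to
$$
F=\sum_{|A|=|B|=r}\mu(A)\rho(B)\,x^Ay^{[m]\setminus B},
$$
which is stable by (S1) and has degree $m$. We give the monomial of $(A,B)$ the value $\varphi(A)$, and give arbitrary values to monomials with zero coefficients. Transversals correspond to $A=B$. So $Z_x,Z_y,\varphi_x,\varphi_y$ have the same meaning as in the lemma.

The monomials counted by $W$ have $1\in A$ and $B=(A\setminus\{1\})+e$ for some $e\notin A$. Each has weight at most $\Lambda\pi(A)$. Thus $W\le(m-1)\Lambda Z$.

Now take a set $C$ in Lemma 7, and let $X=\{e:x_e\in C\}$. A monomial with a non-zero coefficient has exactly $r$ of the variables $x_e$. So only two cases matter.

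- If $|X|=r$, every such monomial $C+u$ has $A=X$. The function is constant on them and $C$ contributes zero.
- If $|X|=r-1$, these monomials are $C+x_e$ for $e\notin X$. They have values $\varphi(X+e)$ and weights $\mu(X+e)\rho(X+1)\le\Lambda\pi(X+e)$.

Therefore, the sum over $C$ is at most $\Lambda\mathcal D$. The last term in (9) is at most
$$
(1+2W/Z)\Lambda\mathcal D\le2m\Lambda^2\mathcal D.
$$
Since $2(m-1)^2+2m\le2m^2$, the induction is complete. ∎

### A.6 Proof of Theorem 5

We first show that suitable prices remove the disagreement between $A$ and $B$.

**Lemma 8.** *For any $\xi\in(0,1]$, the function in (3) satisfies*
$$
\log Z(K,P)\le\inf_\theta G(\theta)\le\log Z(K,P)+N\xi.
$$

*Proof.* The lower bound follows by keeping the terms with $A=B$.

For the upper bound, let $Y_j(\theta)$ be the sum of $\pi_\theta(\omega)$ over all sets $\omega$, of any size, such that $\Delta_1(\omega)=\dots=\Delta_j(\omega)=0$. Then $e^{G}\le Y_0$ and $Y_N=Z(K,P)$. Moreover, $Y_j$ does not depend on $\theta_1,\dots,\theta_j$. By (S1), the polynomial
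$$
p(x,y)=\Big(\sum_A\det(K_A)x^A\Big)\Big(\sum_B\det(P_B)y^{[N]\setminus B}\Big) \tag{10}
$$
is stable.

Fix $j$ and $\theta_{j+1},\dots,\theta_N$. We sum out each pair $i<j$ with weights $(0,1,1,0)$, and each pair $i>j$ with weights $(\xi e^{-\theta_i},1,1,\xi e^{\theta_i})$. Since $\xi^2\le1$, (S5) applies. The result $a_{00}+a_{10}x_j+a_{01}y_j+a_{11}x_jy_j$ is stable, and
$$
Y_j=a_{10}+a_{01},\qquad Y_{j-1}=Y_j+\xi\big(a_{00}e^{-\theta_j}+a_{11}e^{\theta_j}\big).
$$
By (S4),
$$
\inf_{\theta_j}Y_{j-1}=Y_j+2\xi\sqrt{a_{00}a_{11}}\le Y_j+2\xi\sqrt{a_{10}a_{01}}\le(1+\xi)Y_j.
$$
Hence $\inf_\theta Y_{j-1}\le(1+\xi)\inf_\theta Y_j$ for every $j$. It follows that $\inf_\theta Y_0\le(1+\xi)^NZ(K,P)$. ∎

We now specify the steps of `Count`. Below, "polynomial" refers to the input length and $1/\varepsilon$.

**Perturbation.** We have $Z(K,P)\ge1$. The function $\zeta\mapsto Z(K+\zeta I,P+\zeta I)$ is a polynomial whose coefficients are non-negative and at most $2^{\mathrm{poly}}$. So a suitable $\zeta=2^{-\mathrm{poly}}$ changes $\log Z$ by at most $\varepsilon/4$. After this change, all products $\det(K_A)\det(P_B)$ lie in $[e^{-b},e^b]$ for a polynomially bounded $b$.

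**Domain.** On sets of size $N$, we have $\sum_i\Delta_i=0$. So $G$ is unchanged when a constant is added to all prices. The term with $A=\{i\}$ and $B=\{j\}$ gives
$$
G(\theta)\ge\theta_i-\theta_j-b-2\log(1/\xi)
$$
for $i\ne j$, while $G(0)\le b+2N$. Hence $G$ has a global minimizer in $[0,\Gamma]^N$, where $\Gamma=2b+2N+2\log(1/\xi)$.

**Sampling.** We apply Theorem 6 with $m=2N$, $r=N$, and
$$
\mu(\omega)=\det(K_A)\det(P_B)e^{\langle\theta,\Delta(\omega)\rangle},\qquad\rho(\omega)=\xi^{\|\Delta(\omega)\|_1}.
$$
Up to a constant, the polynomial of $\mu$ is the degree-$N$ part of (10) with $x_i$ and $y_i$ scaled by $e^{\theta_i}$. The polynomial of $\rho$ is the degree-$N$ part of $\prod_i(\xi+x_i+y_i+\xi x_iy_i)$. Both are stable by (S1), (S2), and (S4).

One exchange changes $\|\Delta\|_1$ by at most two, so $\Lambda=\xi^{-2}$. The spectral gap is therefore at least $\xi^4/(8N^3)$. The same bound holds after conditioning on the presence or absence of any symbols, by (S1).

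The down-up walk is reversible and positive semi-definite. For $\theta\in[0,\Gamma]^N$, all of its stationary probabilities are at least $2^{-\mathrm{poly}}$. So it reaches any inverse-polynomial total variation error in polynomially many steps, from any initial state. Each step evaluates $O(N)$ weights, and it suffices to compute them to polynomially many bits. We choose the accuracy so that, with probability at least $0.95$, all samples below can be coupled with exact ones.

**Minimization.** The function $G$ is convex. Its gradient is the mean of $\Delta(\omega)$ under the normalized $\pi_\theta$, and $\|\Delta\|_2\le\sqrt N$. The domain has diameter $\Gamma\sqrt N$. Hence $M$ steps of projected stochastic gradient descent with step size $\Gamma/\sqrt M$ give
$$
\mathbb E[G(\bar\theta)]-\min G\le\Gamma N/\sqrt M.
$$
We take $M=\lceil(40\Gamma N/\varepsilon)^2\rceil$. By Markov's inequality, $G(\bar\theta)\le\min G+\varepsilon/4$ with probability at least $0.9$.

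**Evaluation.** We use the reduction of Jerrum, Valiant, and Vazirani (1986). We process the $2N$ symbols in order. For each, we sample from the current conditional distribution, fix the symbol to its more frequent state, and record this frequency, which is at least $1/2$. This ends at a single set $\omega$, and $e^{G(\bar\theta)}$ equals $\pi_{\bar\theta}(\omega)$ divided by the product of the $2N$ conditional probabilities. By Hoeffding's inequality, polynomially many samples estimate $G(\bar\theta)$ within $\varepsilon/4$ with probability at least $0.9$.

The perturbation, Lemma 8, the minimization, and the evaluation each contribute an error of at most $\varepsilon/4$. One run succeeds with probability at least $3/4$. The median of $O(\log(2/\delta))$ independent runs succeeds with probability at least $1-\delta$. ∎

## B Related Work

We discuss determinant maximization first, then the information gain, and finally sampling and counting.

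### B.1 Determinant Maximization

Nikolov (2015) gave an $e^{k+o(k)}$-approximation for the largest principal minor of order $k$. Singh and Xie (2020) obtained $e^d$ for D-optimal design with any budget. Both works use conditional expectations, which can be computed exactly under a budget constraint.

Nikolov and Singh (2016) introduced a saddle-point relaxation for partition constraints and bounded its gap using the capacity inequality of Gurvits (2008). Anari and Oveis Gharan (2017) and Straszak and Vishnoi (2017) extended this approach to constraints described by stable polynomials. Madan et al. (2020) estimated the optimum within $e^{O(d)}$ for all matroids. These estimation bounds do not come with a rounding of the same quality. Our surrogate $\Phi$ is a regularized relaxation of this type, and Lemma 1(b) is derived from the inequality of Anari and Oveis Gharan.

Brown et al. (2022) found designs within $d^{O(d)}$ by matroid intersection. Sun and Vondrák (2026) and Bansal and Xu (2026) gave algorithms for partition matroids. For all matroids, Bansal et al. (2026) obtained a deterministic $e^{O(d)}$-approximation by iterative rounding, and arXiv:2612.36209 obtained $e^{2d}$. The last result is the closest to Corollary 3(a). It covers more matroids and has twice our exponent.

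### B.2 Information Gain

The information gain is monotone and submodular, which gives the ratio $1-1/e$ under any matroid (Calinescu et al., 2011). Krause and Guestrin (2005) showed that this ratio is optimal in general graphical models. For Gaussian models, Sharma et al. (2015) obtained better bounds for greedy selection under conditions on the kernel, and Ohsaka (2022) ruled out a polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$. Our function $\chi$ is the Shannon transform of the Marchenko–Pastur law, known from the analysis of random spreading (Verdú and Shamai, 1999).

### B.3 Sampling and Counting

Kulesza and Taskar (2012) asked about normalizers of powers of DPPs. Ohsaka and Matsuoka (2020) studied products of DPPs. Exact computation is hard for two factors, and approximation is hard for three. For two factors, Anari and Oveis Gharan (2017) gave an approximation within an exponential factor.

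Exchange walks for a single balanced or stable distribution mix rapidly (Feder and Mihail, 1992; Anari et al., 2016). Jerrum, Sinclair, and Vigoda (2004) approximated the permanent by allowing defects and learning their weights. `Count` follows this strategy, with one price per element that is learned by convex minimization.

Lemma 7 builds a flow by recursive conditioning, in the tradition of Feder and Mihail (1992). Chen et al. (2025) used flows between conditional distributions to bound the spectral gap for matchings. We also recall a 2026 OpenAI preprint on approximately counting the common bases of two matroids, in which such a recursion is controlled by quadratic signatures and a cancellation between siblings. We have not been able to consult that text or confirm the reference. We therefore prove Lemma 7 in full and make no priority claim for it.
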